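\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}
\newtheorem{defi}[theor]{Definition}
\newtheorem{lemma}[theor]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Median}{\mathrm{Median}}
\newcommand{\Loc}{\mathrm{Loc}}

\begin{document}

\begin{center}
{\Large A short proof of universal sampling in finite vector spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Morotti constructed explicit subsets of $\F_p^r$, of sizes $O(pt^2r^2)$ and $O(pt^2r^3\log p)$, from which the Fourier transform of any function can be approximated by $t$ terms, with $\ell^1$-error at most $1+3\sqrt2$ times the optimum. We give a short proof with the same constants. Frequencies are located by one telescoping formula, which tolerates enough noise for both reconstruction algorithms to satisfy the same pointwise estimate. The running time of the fast algorithm drops from $O(p^2t^2r^3\log p)$ to $O(pt^2r^3\log^2p)$.
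\end{abstract}

\section{Introduction}

Compressive sensing asks how few values of a signal suffice to recover it when only $t$ of its Fourier coefficients are large. Random sampling sets come close to the minimum \cite{CRT,RV}, but work only with high probability. The explicit sets of Iwen \cite{Iwen} and of Bailey, Iwen and Spencer \cite{BIS} for functions on the circle have size quadratic in $t$. In return they always work, and they admit very fast algorithms.

Morotti \cite{M} obtained results of this kind for $\F_p^r$. Related work covers other settings. Cheraghchi and Indyk \cite{CI} use lossless condensers to get a nearly linear dependence on $t$ when $p=2$, at the price of a higher power of $r$. Li and Nakos \cite{LN} prove pointwise bounds for cyclic $2$-groups under a signal-to-noise assumption. Cheraghchi and Lyu \cite{CL} give a randomized algorithm for powers of such groups.

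Here we reprove Morotti's two reconstruction theorems \cite[Theorems 10 and 12]{M}. We keep the framework of \cite{Iwen,BIS,M}. Sampling on subgroups sorts the frequencies into buckets, frequencies are selected by a majority vote, and coefficients are estimated by medians. The median has error at most $\sqrt2\,\delta$, where $\delta$ is the noise level in a typical bucket.

What changes is the way a frequency is found. In \cite{M} the buckets are ranked by size. In each of the largest, the coordinates of the frequency in an adapted basis are found by eliminating wrong values, and the frequency is then assembled from cosets. This is shown to work for coefficients above $2\delta$. A missed coefficient may thus exceed the error of the median, and the final estimate has to treat such coefficients separately.

We instead apply one closed formula (Lemma \ref{locate}) to every bucket. It returns the frequency itself and works for coefficients above $\sqrt2\,\delta$. So \emph{missing a coefficient is no worse than estimating it}, both algorithms have pointwise error at most $\sqrt2\,\delta$, and the $\ell^1$ bound follows from the triangle inequality. The ranking of buckets and its counting argument, the elimination argument, the coset calculations and the case distinction in the final estimate are no longer needed.

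Reading a frequency from phases at geometrically spaced points is a familiar idea \cite{CLW,KLY,LN,M}, and the telescoping sum is the one Hyers \cite{H} used for approximately additive maps. Our contribution is to apply that sum to second differences of phases, which gives the threshold $\sqrt2$. The other three lemmas are known in substance, and we prove them in full.

\section{Notation}

Fix a prime $p$ and positive integers $r$ and $t$. Let $e_1,\ldots,e_r$ be the standard basis of $\F_p^r$, let $\omega=e^{2\pi i/p}$, and put $\chi_y(x)=\omega^{x\cdot y}$. We write a function $f:\F_p^r\to\C$ as
\[f=\sum_{y\in\F_p^r}a_y\chi_y,\qquad a_y=\widehat f(y).\]
Fix any decomposition $\widehat f=\widehat g+\epsilon$ in which $T:=\supp(\widehat g)$ has at most $t$ elements, and put $\delta:=\|\epsilon\|_1/t$. Then
\begin{equation}\label{tail}
\sum_{y\notin T}|a_y|\leq t\delta.
\end{equation}
The algorithms know neither $T$ nor $\delta$.

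For $b:\F_p^r\to\C$, let $[b]_t$ be obtained by keeping $t$ entries of largest modulus (all entries, if $t>p^r$) and setting the others to zero. The function $\arg$ takes values in $(-\pi,\pi]$. The median of an odd number of complex numbers is taken separately in the real and imaginary parts. If more than half of the numbers are within $\delta$ of $c$, then each part of the median is within $\delta$ of the corresponding part of $c$. The median is then within $\sqrt2\,\delta$ of $c$.

\section{Complexities of sets and algorithms}

Arithmetic in $\F_p$ and $\C$, comparisons, rounding, and evaluation of $\arg$ and of roots of unity have unit cost. Two textbook facts are used, for running times only. A Fourier transform of length $p$ takes $O(p\log p)$ operations \cite{Blu}, so one on $\F_p^h$ takes $O(p^hh\log p)$. The $j$-th largest of $N$ real numbers can be found in $O(N)$ operations \cite{BFPRT}.

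\begin{center}
\footnotesize
\begin{tabular}{|l|l|l|l|}
\hline
&Size of the set&Reconstruction&Listing the set\\
\hline
\cite[Theorem 10]{M}&$\leq16pt^2r^2$&$O(p^rt^2r^2)$&$O(pt^2r^5\log^2p)$\\
Theorem \ref{slow}&$\leq16pt^2r^2$&$O(p^rtr^2)$&$O(pt^2r^3)$\\
\hline
\cite[Theorem 12]{M}&$\leq16pt^2r^3(2+\log_2p)$&$O(p^2t^2r^3\log p)$&$O(pt^2r^6\log^3p)$\\
Theorem \ref{fast}&$\leq16pt^2r^3(2+\log_2p)$&$O(pt^2r^3\log^2p)$&$O(pt^2r^4\log p)$\\
\hline
\end{tabular}
\end{center}

The algorithm of \cite[Theorem 10]{M} starts from the Fourier transforms of $f$ on the sampled subspaces, and our second row follows this convention. These transforms cost $O(pt^2r^2\log p)$, which is $O(p^rt^2r^2)$ whenever $r\geq2$. The bound for Theorem \ref{fast} includes all transforms. Our listing times stay within those of \cite{M} even if each operation is charged $\log^2p$.

\section{Construction of the sampling sets}

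Let $q=p^h$ be the smallest power of $p$ with $q\geq4tr$, and put
\[k:=\lfloor(r-1)/h\rfloor,\qquad n:=4tk+1.\]
Since $h\leq p^{h-1}<4tr$, we have
\begin{equation}\label{sizes}
n\leq4tr\leq q<4ptr,\qquad nh\leq4t(r-1)+h\leq8tr.
\end{equation}
The subspaces come from a Reed--Solomon code, as in \cite{KS,DV,M}.

\begin{lemma}\label{hash}
There are explicit $h\times r$ matrices $A_1,\ldots,A_n$ over $\F_p$ such that, whenever $y\neq z$, we have $A_jy=A_jz$ for at most $k$ indices $j$.
\end{lemma}

\begin{proof}
Identify $\F_p^h$ with $\F_q$ by a basis, and take distinct $\alpha_1,\ldots,\alpha_n\in\F_q$. Pad $y\in\F_p^r$ with zeros to length $(k+1)h$ and cut it into $k+1$ blocks of length $h$. Read the blocks as the coefficients of a polynomial $P_y\in\F_q[X]$ of degree at most $k$. The map $A_jy:=P_y(\alpha_j)$ is $\F_p$-linear. For $y\neq z$ the polynomial $P_y-P_z$ is nonzero, so it has at most $k$ roots.
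\end{proof}

Next we locate a single dominant frequency. Put $\lambda:=\lfloor\log_2p\rfloor$ and
\[D:=\{0\}\cup\{2^se_l:0\leq s\leq\lambda,\ 1\leq l\leq r\}\subseteq\F_p^r.\]
For a function $F:D\to\C$ without zeros, let
\begin{equation}\label{formula}
\theta_l:=\arg\frac{F(e_l)}{F(0)}+\sum_{s=1}^{\lambda}2^{-s}\arg\frac{F(2^se_l)\,F(0)}{F(2^{s-1}e_l)^2}.
\end{equation}
Define $\Loc(F)\in\F_p^r$ by rounding each $p\theta_l/(2\pi)$ to a nearest integer and reducing modulo $p$. If $F$ has a zero, put $\Loc(F):=0$.

\begin{lemma}\label{locate}
Let $c\in\C$ and $y\in\F_p^r$. If $|F(x)-c\chi_y(x)|<|c|/\sqrt2$ for all $x\in D$, then $\Loc(F)=y$.
\end{lemma}

\begin{proof}
The ratio $F(x)/(c\chi_y(x))$ lies in the disc $|w-1|<1/\sqrt2$. Hence it is nonzero, and its argument $\phi(x)$ satisfies $|\phi(x)|<\pi/4$. Fix $l$ and put $d_s:=\phi(2^se_l)-\phi(0)$.

Modulo $2\pi$, the first term of \eqref{formula} is $2\pi y_l/p+d_0$. In the $s$-th quotient of the sum the factors $c\chi_y$ cancel, so its argument is congruent to
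\[\phi(2^se_l)+\phi(0)-2\phi(2^{s-1}e_l)=d_s-2d_{s-1}.\]
The left side lies in $(-\pi,\pi)$, so this congruence is an equality. The sum therefore telescopes to $2^{-\lambda}d_\lambda-d_0$, and
\[\theta_l\equiv2\pi y_l/p+2^{-\lambda}d_\lambda\pmod{2\pi}.\]
As $|d_\lambda|<\pi/2$ and $2^\lambda>p/2$, the last term has modulus less than $\pi/p$. Rounding thus gives $y_l$.
\end{proof}

\begin{defi}\label{sets}
The sampling sets are
\[\Gamma_1:=\{A_j^{\top}u:1\leq j\leq n,\ u\in\F_p^h\},\qquad\Gamma_2:=\Gamma_1+D.\]
\end{defi}

By \eqref{sizes} and $|D|\leq r(\lambda+2)$,
\[|\Gamma_1|\leq nq\leq16pt^2r^2,\qquad|\Gamma_2|\leq16pt^2r^3(2+\log_2p).\]

To list the sets, first find an irreducible polynomial defining $\F_q$ by striking out all products of two nonconstant monic polynomials with degrees summing to $h$. This takes $O(qh^3)=O(pt^2r^2)$ operations, since $h^3=O(2^h)=O(tr)$. The matrices then take $O(nrh^2)$ operations, the points of $\Gamma_1$ take $O(nqhr)=O(pt^2r^3)$, and those of $\Gamma_2$ take a further $O(nq|D|r)=O(pt^2r^4\log p)$.

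\section{Preliminaries to the reconstruction algorithms}

For $1\leq j\leq n$, $v\in\F_p^h$ and $x\in\F_p^r$ define
\begin{equation}\label{bucket}
F_{j,v}(x):=\frac1q\sum_{u\in\F_p^h}f(x+A_j^{\top}u)\,\omega^{-u\cdot v}=\sum_{z:\,A_jz=v}a_z\chi_z(x).
\end{equation}
The second equality follows from $\chi_z(x+A_j^\top u)=\chi_z(x)\,\omega^{u\cdot A_jz}$ and orthogonality of characters. We call $F_{j,v}$ a \emph{bucket}. For fixed $j$ and $x$, one Fourier transform on $\F_p^h$ gives $F_{j,v}(x)$ for all $v$. It uses only $f|_{\Gamma_1}$ if $x=0$, and only $f|_{\Gamma_2}$ if $x\in D$.

The next lemma is a form of the isolation argument of \cite{Iwen,BIS,M}.

\begin{lemma}\label{isolate}
For every $y\in\F_p^r$, more than $n/2$ of the indices $j$ satisfy
\[|F_{j,A_jy}(x)-a_y\chi_y(x)|\leq\delta\qquad\text{for all }x.\]
\end{lemma}

\begin{proof}
By \eqref{bucket}, the left side is at most the sum $N_j$ of $|a_z|$ over all $z\neq y$ with $A_jz=A_jy$. By Lemma \ref{hash}, each $z$ occurs in at most $k$ of these sums. Discard the at most $tk$ sums in which an element of $T$ occurs. By \eqref{tail} the others add up to at most $tk\delta$, so at most $tk$ of them exceed $\delta$ (none, if $\delta=0$). This leaves at least $n-2tk>n/2$ indices.
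\end{proof}

The passage from a pointwise bound to an $\ell^1$ bound is standard.

\begin{lemma}\label{cut}
If $\|\widehat f-b\|_\infty\leq\eta$, then $\|\widehat f-[b]_t\|_1\leq\|\epsilon\|_1+3t\eta$.
\end{lemma}

\begin{proof}
Let $S$ be the set of positions kept in $[b]_t$. Then
\[\sum_{y\in T}|a_y|\leq\sum_{y\in T}|b_y|+t\eta\leq\sum_{y\in S}|b_y|+t\eta\leq\sum_{y\in S}|a_y|+2t\eta.\]
Passing to complements and using \eqref{tail} gives $\sum_{y\notin S}|a_y|\leq\|\epsilon\|_1+2t\eta$. The positions in $S$ add at most $t\eta$ to the error.
\end{proof}

\section{Reconstruction algorithms}

Both algorithms estimate $a_y$ by
\[M(y):=\Median\bigl(F_{1,A_1y}(0),\ldots,F_{n,A_ny}(0)\bigr).\]
Lemma \ref{isolate} at $x=0$ gives
\begin{equation}\label{median}
|M(y)-a_y|\leq\sqrt2\,\delta\qquad\text{for all }y.
\end{equation}
Once the values $F_{j,v}(0)$ are known, each $M(y)$ costs $O(nhr)=O(tr^2)$ operations. The first algorithm computes all of them.

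\begin{theor}\label{slow}
The function $\widehat f':=[M]_t$ depends only on $f|_{\Gamma_1}$ and satisfies
\[|\supp(\widehat f')|\leq t,\qquad\|\widehat f-\widehat f'\|_1\leq(1+3\sqrt2)\|\epsilon\|_1.\]
It can be computed in $O(p^rtr^2)$ operations from the values $F_{j,v}(0)$, which themselves take $O(pt^2r^2\log p)$ operations.
\end{theor}

\begin{proof}
Apply Lemma \ref{cut} to \eqref{median}. The $n$ transforms cost $O(nqh\log p)$, which is $O(pt^2r^2\log p)$ by \eqref{sizes}. There remain $p^r$ medians and one selection among $p^r$ numbers.
\end{proof}

The second algorithm computes $M(y)$ only at the frequencies that receive more than $n/2$ votes from the buckets.

\begin{theor}\label{fast}
The following algorithm reads only $f|_{\Gamma_2}$, takes $O(pt^2r^3\log^2p)$ operations, and returns the nonzero entries of a function $\widehat f'$ with
\[|\supp(\widehat f')|\leq t,\qquad\|\widehat f-\widehat f'\|_1\leq(1+3\sqrt2)\|\epsilon\|_1.\]
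\begin{algorithmic}[1]
\State Compute $F_{j,v}(x)$ for all $j$, all $v$ and all $x\in D$.
\State List the $nq$ vectors $\Loc(F_{j,v}|_D)$, with repetitions.
\State Let $L$ be the set of vectors listed more than $n/2$ times.
\State Put $b_y:=M(y)$ for $y\in L$, with $b$ understood to vanish outside $L$.
\State \Return $\widehat f':=[b]_t$.
\end{algorithmic}
\end{theor}

\begin{proof}
If $|a_y|>\sqrt2\,\delta$, then Lemmas \ref{isolate} and \ref{locate} give $\Loc(F_{j,A_jy}|_D)=y$ for more than $n/2$ indices $j$, so $y\in L$. Hence $|a_y-b_y|=|a_y|\leq\sqrt2\,\delta$ outside $L$. On $L$ the same bound for $|a_y-b_y|$ is \eqref{median}. Lemma \ref{cut} now gives the error estimate.

For the running time we use \eqref{sizes}. Step 1 consists of $n|D|$ transforms and costs $O(n|D|qh\log p)=O(pt^2r^3\log^2p)$. Step 2 costs $O(nqr\log p)$, and step 3 costs $O(nqr)$ by radix sort. The list has $nq$ entries, so $|L|<2q$, and steps 4 and 5 cost $O(qtr^2)$. Step 1 dominates.
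\end{proof}

\section{Further remarks}

The error bounds use only that $n=4tk+1$ and that the matrices have the property in Lemma \ref{hash}. This property says that any $k+1$ of their row spaces span $\F_p^r$. So the bounds hold for every $m$-generating family of $4t(m-1)+1$ subspaces in the sense of \cite{M}, with $k=m-1$, and $\Gamma_1$ is then exactly Morotti's first set.

Our $\Gamma_2$ differs slightly from Morotti's second set, although it obeys the same size bound. It uses at most one more power of $2$, and it shifts along the standard basis instead of along a complement of each subspace. Complements would serve equally well. With any vector $x$ in place of $e_l$, formula \eqref{formula} recovers $x\cdot y$, and these numbers together with $A_jy$ determine $y$.

Before truncation, both algorithms have pointwise error at most $\sqrt2\,\|\epsilon\|_1/t$. This is the type of guarantee studied in \cite{NNW,LN}, and it holds here with no signal-to-noise assumption. In particular, for any positive integer $\kappa$ one may run either algorithm with $\kappa t$ in place of $t$ and keep only $t$ entries at the end. Lemma \ref{cut} then gives the factor $1+3\sqrt2/\kappa$.

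\end{document}
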